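# Bounds on the Approximation Rate of ReLU Recurrent Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete et al. (2024) prove that ReLU Elman language models (LMs) with a multi-layer perceptron (MLP) and a softmax at the output approximate every regular LM arbitrarily well. Their theorem gives no rate. We ask how fast the error can fall as the network grows.

For every $k\ge2$, we construct a $k$-state probabilistic automaton on which the optimal total variation error, for hidden size $D$ and an MLP of depth $\ell$ and width $W$, is
$$\exp\big(-\Theta(D^{k/(k-1)}\,\ell\log W)\big).$$
This holds when $D$ and $\ell$ exceed a constant, $\ell\ge\log D$, and $W$ exceeds a fixed polynomial in $D\ell$. The underlying lower bound covers networks of every shape with arbitrary real weights. It also bounds the per-token excess loss at every late position.

We then give rates for all regular LMs. With bounded hidden size, $O(\log(1/\epsilon))$ MLP neurons suffice for error $\epsilon$, which is optimal in the worst case. With an affine output, hidden size $O(\log^{1+\delta}(1/\epsilon))$ suffices for every $\delta>0$, and no exponent below $1$ works for all regular LMs.

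## 1 Introduction

An expressivity theorem for neural LMs says that some network represents a given distribution over strings. When the representation is approximate, the theorem is informative only together with a rate, since a large enough lookup table approximates any distribution.

Svete et al. (2024) study this question for recurrent neural networks (RNNs) and non-deterministic probabilistic finite-state automata (PFSAs). They show that a small ReLU Elman RNN computes the forward probabilities of any PFSA. Applying a logarithm and a softmax then reproduces the automaton exactly. Their final theorem replaces the logarithm by a ReLU MLP, using the universal approximation theorem of Pinkus (1999), and achieves any total variation error $\epsilon>0$. It does not bound the size of the MLP. The lower bounds they discuss concern exact simulation and do not grow as $\epsilon\to0$.

Known lower bounds for approximating the logarithm do not settle the matter, because they assume a fixed input. A recurrent network chooses its own representation of the prefix. It could store log-probabilities directly, or encode the whole prefix in one real number. A lower bound has to rule out all such representations at once.

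We prove such a bound and show that it is attained.

1. For a $k$-state PFSA $\mathcal A_k$ over $2^k+1$ symbols, we bound the error of every ReLU Elman LM with a softmax from below (Theorem 1).
2. For sufficiently deep and wide MLPs, we match the bound up to a constant factor in the exponent (Theorem 2 and Corollary 3).
3. For every trim PFSA, we give networks of size polylogarithmic in $1/\epsilon$ (Theorem 4).

Table 1 is a roadmap of the consequences.

| Network | Sufficient for every trim $k$-state PFSA | Necessary for $\mathcal A_k$ |
|---|---|---|
| Bounded $D$, any MLP | $O(L)$ MLP neurons | $\Omega(L)$ MLP neurons |
| Bounded $D$, MLP of depth $\ell$ | $W=O(\epsilon^{-O(1/\ell)})$ | $W=\Omega(\epsilon^{-\Omega(1/\ell)})$ |
| MLP of constant depth and width $L^{O(1)}$ | $D=\tilde O(L^{1-1/(k+1)})$ | $D=\tilde\Omega(L^{1-1/k})$ |
| Affine output | $D=O(L^{1+\delta})$ | $D=\tilde\Omega(L^{1-1/k})$ |

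*Table 1: Size needed for total variation error $\epsilon$, with $L=\log(1/\epsilon)$. Tildes hide powers of $\log L$. Constants depend on the automaton and on $\delta$.*

## 2 Preliminaries

### 2.1 Language Modeling

Let $\Sigma$ be an alphabet and $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$. An **autoregressive LM** $p$ gives a distribution $p(\cdot\mid y)$ on $\overline\Sigma$ for each prefix $y$. It assigns to a string the probability $p(y)=p(\mathrm{EOS}\mid y)\prod_t p(y_t\mid y_{<t})$. It is **tight** if these probabilities sum to one.

We use two measures of error. The **total variation distance** is
$$\mathrm{tvd}(p,q)=\tfrac12\sum_{y\in\Sigma^*}|p(y)-q(y)|.$$
The **excess loss at position $t$** is
$$\mathrm{KL}_t(p,q)=\mathbb E_{Y\sim p}\Big[\mathrm{KL}\big(p(\cdot\mid Y_{\le t})\,\|\,q(\cdot\mid Y_{\le t})\big)\;\Big|\;|Y|\ge t\Big].$$

### 2.2 Regular Language Models

A **PFSA** with $k$ states consists of an initial distribution $\lambda$, non-negative $k\times k$ matrices $\mathbf T^a$ for $a\in\Sigma$, and a vector $v_{\mathrm{EOS}}$ of stopping probabilities. All weights are rational. With $v_a=\mathbf T^a\mathbf 1$, we require $\sum_{a\in\overline\Sigma}v_a=\mathbf 1$. We assume that the automaton is **trim**: every state is reachable and can reach a state with positive stopping probability.

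The **forward vector** of a prefix $y$ is $f(y)=\lambda^\top\mathbf T^{y_1}\cdots\mathbf T^{y_{|y|}}$. Normalizing it gives the **posterior** over states. The automaton induces the **regular LM** with $p(a\mid y)\propto f(y)v_a$.

### 2.3 Recurrent Neural Language Models

An **Elman LM** of hidden size $D$ starts in a fixed state $h_0\in\mathbb R^D$ and computes
$$h_t=\mathrm{ReLU}\big(\mathbf U h_{t-1}+\mathbf V r(y_t)+b\big),\qquad q(\cdot\mid y_{\le t})=\mathrm{softmax}(\mathbf F(h_t)).$$
Here $r$ is the one-hot encoding. The **output function** $\mathbf F$ is a ReLU MLP with $\ell$ hidden layers of widths $W_1,\dots,W_\ell\le W$. The case $\ell=0$ is an **affine output**. We call the entries of $\mathbf F(h_t)$ **logits**.

Our lower bound permits arbitrary real parameters and does not assume tightness. Our constructions are tight and have rational recurrent parameters.

## 3 A Lower Bound

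### 3.1 The Automaton

Fix $k\ge2$ and put $d=k-1$. The automaton $\mathcal A_k$ has states $0,\dots,d$ and starts in state $0$. Its symbols are a **write** symbol $\mathtt w_\beta$ and a **read** symbol $\mathtt r_\beta$ for each $\beta\in\{0,1\}^d$, and a **reset** symbol $\#$.

Let $\kappa=1/(2^k+3)$. Every state emits each write and each read symbol with probability $\kappa$. State $d$ stops with probability $2\kappa$ and emits $\#$ with probability $\kappa$. The other states stop with probability $\kappa$ and emit $\#$ with probability $2\kappa$.

We describe the transitions by their effect on the posterior probabilities $x=(x_1,\dots,x_d)$ of states $1,\dots,d$:
$$
\begin{aligned}
\mathtt w_\beta&:\quad x\mapsto \frac x2+\frac{\beta}{2d},\\
\mathtt r_\beta&:\quad x_i\mapsto \frac{x_i}2\ \ (i<d),\qquad x_d\mapsto\frac14\Big(x_d+\sum_{i<d}\beta_ix_i+\beta_d\Big),\\
\#&:\quad x\mapsto0.
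\end{aligned}\tag{1}
$$
Each map is affine and preserves the simplex $\{x\ge0:\sum_i x_i\le1\}$. It is therefore given by a stochastic matrix, which we use as the transition law on that symbol. Writes and reads have the same probability in all states, and $\#$ erases the state, so (1) is indeed the posterior update.

Let $p_k$ be the induced LM. All its conditional probabilities are at least $\kappa$, and
$$\log\frac{p_k(\mathrm{EOS}\mid y)}{p_k(\mathtt w_0\mid y)}=\log(1+x_d).\tag{2}$$

### 3.2 The Bound

**Theorem 1.** *For every $k\ge2$ there is a constant $C$ with the following property. Let $q$ be any Elman LM with hidden size $D$ and output widths $W_1,\dots,W_\ell$, and put*
$$\Phi=D^{k/(k-1)}\Big(\log^2(2D)+\sum_{i=1}^{\ell}\log(2DW_i)\Big).$$
*Then $\mathrm{tvd}(p_k,q)\ge2^{-C\Phi}$, and $\mathrm{KL}_t(p_k,q)\ge2^{-C\Phi}$ for every $t\ge C\Phi$.*

*Proof intuition.* Write symbols place the posterior at any point of a fine grid. We follow them with one of slightly more than $D$ short strings of read symbols.

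The network's answers to these queries are piecewise affine functions of the hidden state after the writes. On each piece, they satisfy a linear relation. Because the queries are short, there are few pieces, so one relation holds on a sizable part of the grid.

The correct answers are logarithms of affine forms in $d$ variables. We show that a linear combination of them cannot vanish to order more than $O(D^{1/d})$. It therefore cannot be very small on a sizable part of the grid. See Appendix A for the full proof.

## 4 Upper Bounds

### 4.1 Matching the Lower Bound

The factor $D^{1/(k-1)}$ in Theorem 1 comes from an order of vanishing, and could be an artifact of the proof. The next result shows that a network can exploit it.

**Theorem 2.** *For every $k\ge2$ there are $c,C>0$ with the following property. Let $D,\ell\ge C$ and $W\ge(D\ell)^C$. Some Elman LM $q$ with hidden size at most $D$, output depth at most $\ell$ and output width at most $W$ satisfies, for all $t$,*
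$$\mathrm{tvd}(p_k,q),\ \mathrm{KL}_t(p_k,q)\ \le\ 2^{-cD^{k/(k-1)}\ell\log W}.$$

*Proof intuition.* Half of the hidden state records the history. The MLP reads $B=\Theta(D\ell\log W)$ symbols from it and obtains the posterior to $\Theta(B)$ bits. The other half holds the exact monomials of the posterior up to degree $K=\Theta(D^{1/(k-1)})$. The MLP computes the Taylor coefficients of the logarithm at the approximate posterior and applies them to the exact monomials. The result has $\Theta(BK)$ correct bits. See Appendix C.

If $W\ge D\ge2$ and $\ell\ge\log D$, then $\Phi=O(D^{k/(k-1)}\ell\log W)$. The two theorems thus determine the rate.

**Corollary 3.** *Let $\epsilon^*(D,\ell,W)$ be the infimum of $\mathrm{tvd}(p_k,q)$ over Elman LMs of at most these dimensions. Under the conditions of Theorem 2, and if $\ell\ge\log D$,*
$$\log\frac1{\epsilon^*(D,\ell,W)}=\Theta\big(D^{k/(k-1)}\,\ell\log W\big),$$
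*with constants depending only on $k$.*

### 4.2 Arbitrary Regular Language Models

**Theorem 4.** *Let $p$ be induced by a trim $k$-state PFSA, let $\epsilon$ be sufficiently small, and put $L=\log(1/\epsilon)$. Each of the following classes contains an Elman LM $q$ with $\mathrm{tvd}(p,q)\le\epsilon$:*

*(a) hidden size $k|\Sigma|$, output depth at most $\ell$ and output width $O(2^{O(L/\ell)})$, for any $\ell\ge1$;*

*(b) hidden size $L^{1-1/(k+1)}(\log L)^{O(1)}$, constant output depth and output width $L^{O(1)}$;*

*(c) hidden size $O(L^{1+\delta})$ and an affine output, for any $\delta>0$.*

*The constants depend only on the PFSA and, in (c), on $\delta$.*

*Proof intuition.* Only prefixes of length $O(L)$ matter. Part (a) keeps the recurrence of Svete et al. (2024) and finds the logarithm one digit at a time. Part (b) follows Theorem 2, with a floating-point forward vector in place of the history. Part (c) moves a constant-depth circuit for the logarithm into the recurrence. It hides the circuit's latency by evaluating all short continuations in advance. See Appendix D.

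**Corollary 5.** *Suppose that $\mathrm{tvd}(p_k,q)\le\epsilon$, where $\epsilon\to0$.*

*(a) If $D$ is bounded, the output function has $\Omega(L)$ neurons, and $W=\Omega(\epsilon^{-\Omega(1/\ell)})$. The recurrent weights may depend on $\epsilon$.*

*(b) If $\ell$ is bounded and $W\le L^{O(1)}$, in particular if the output is affine, then $D=\Omega\big((L/\log^2L)^{1-1/k}\big)$.*

*Proof.* Theorem 1 gives $\Phi=\Omega(L)$. In (a), this means $\sum_i\log(2W_i)=\Omega(L)$, which implies both claims. In (b), either $D\ge L$ or $\Phi=O(D^{k/(k-1)}\log^2L)$. ∎

Thus Theorem 4(a) is optimal in the worst case, and taking $\ell=\lceil L\rceil$ gives $O(L)$ neurons. The exponent in Theorem 4(b) is within one state of optimal. The exponent $1$ in Theorem 4(c) cannot be lowered for all automata.

## 5 Discussion

**The cost of removing the logarithm.** The proof of Svete et al. (2024) uses a fixed recurrence and an MLP with two hidden layers. By Corollary 5(a), any network of that form needs polynomially many neurons in $1/\epsilon$ on $\mathcal A_k$. Theorem 4 gains an exponential factor, either by deepening the MLP or by enlarging the recurrence.

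On $\mathcal A_k$, the whole cost is due to the softmax. The next-symbol probabilities are affine in $x$. By Lemma B.1, a network with $k|\Sigma|$ hidden neurons and an affine output computes them exactly, and sparsemax leaves them unchanged.

**Relation to the softmax bottleneck.** The hidden size of an affine output LM is bounded below by the rank of its matrix of next-symbol logits (Yang et al., 2018; Borenstein et al., 2024). That rank is at most $|\overline\Sigma|$, whatever the accuracy. Golowich et al. (2025) study the larger matrix indexed by histories and continuations. For a ReLU RNN, this matrix need not have low rank. Our proof uses the fact that, for short continuations, its rows lie in a limited number of low-dimensional affine spaces. The size bounds of Svete and Cotterell (2023) concern a different regime, namely exact simulation of deterministic automata by Heaviside networks.

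**Relation to feed-forward approximation.** Counting affine pieces is the standard way to bound the accuracy of ReLU networks on curved functions (Yarotsky, 2017; Liang and Srikant, 2017; Safran and Shamir, 2017). Those arguments are the closest precedent for Corollary 5(a), but they fix the input representation. Our layer-by-layer count follows Bartlett et al. (1998), and Moore (1998) uses related counts for real-time recognizers. To our knowledge, Theorem 1 is the first quantitative lower bound on the error with which ReLU Elman LMs of unrestricted precision approximate a fixed regular LM.

**On the role of real-time processing.** Abadie et al. (2026) show that one fixed ReLU RNN can approximate a continuous function ever more closely by running longer. An LM must answer after every symbol, and Theorem 1 shows that a long history does not make up for this: the excess loss stays bounded away from zero. Bishop and Bonilla (2023) obtain time-uniform approximations of stable Bayesian filters. The filter (1) is a strict contraction, so our lower bound applies even in this favorable case.

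**Sources of the constructions.** We use the symbol masking of Svete et al. (2024), the stack encoding of Siegelmann and Sontag (1995), and digit extraction as in Bartlett et al. (1998). Theorem 4(a) is a shift-and-add algorithm (Muller, 2016). Lemma B.2 combines Brent's (1976) splitting method with Chinese remaindering, in the manner of Beame et al. (1986) and Reif and Tate (1992).

## 6 Conclusion

We give rates for the approximation of regular LMs by ReLU Elman LMs with a softmax. Every regular LM can be approximated with a number of neurons nearly linear in $\log(1/\epsilon)$. For an explicit family of automata and sufficiently large output MLPs, we determine the optimal rate. There, the number of correct bits is linear in the output depth, logarithmic in the output width, and superlinear in the hidden size, with an exponent set by the number of states.

## Limitations

The lower bound concerns one family of automata, whose alphabet grows with $k$. It does not cover smooth activations or multiplicative gates. We count neurons rather than bits, and our constructions use large, precise weights.

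Some gaps remain for fixed $k$. With an affine output, the worst-case exponent of $L$ lies between $1-1/k$ and $1$. In the setting of Theorem 4(b), it lies between $1-1/k$ and $1-1/(k+1)$. We also do not determine the least total number of neurons when the hidden size and the output depth both grow.

## A Proof of the Lower Bound

Constants in this appendix depend only on $k$. Let $K=2^J$ be the least power of two with $K^d\ge D+2$, and put $R=dK$. Then $K^d=O(D)$ and $R=O(D^{1/d})$.

**Queries.** A **query** is a string $\mathtt r_{\beta^{(0)}}\cdots\mathtt r_{\beta^{(J-1)}}$. We index it by the vector $w$ with
$$w_i=\sum_s2^s\beta_i^{(s)}\quad(i<d),\qquad w_d=\sum_s4^s\beta_d^{(s)}.$$
These vectors form a product $S=S_1\times\dots\times S_d$, where each $S_i$ consists of $K$ integers in $[0,K^2)$.

By (1), reading the query from the posterior $x$ leaves the last coordinate equal to $K^{-2}(x_d+\sum_{i<d}w_ix_i+w_d)$. By (2), the true log-odds after the query are
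$$\log(1+w_d/K^2)+\log(1+\langle\omega(w),x\rangle),\qquad\omega(w)=\frac{(w_1,\dots,w_{d-1},1)}{K^2+w_d}\in[0,1]^d.\tag{3}$$

For $h\in\mathbb R^D$, start the network in state $h$ and feed it the query $w$. Let $G_w(h)$ be the resulting logit of $\mathrm{EOS}$, minus the logit of $\mathtt w_0$, minus $\log(1+w_d/K^2)$.

**Lemma A.1.** *The space $\mathbb R^D$ can be partitioned into at most*
$$\Pi=(K^dD+1)^{DJ}\prod_{i=1}^\ell(K^dW_i+1)^D$$
*cells. For each cell there is $c\in\mathbb R^S$ with $\max_w|c_w|=1$ such that $\sum_wc_wG_w=0$ on the cell.*

*Proof.* Running all queries in parallel gives a feed-forward network with input $h$. It has $J$ layers of $K^dD$ units, followed by layers of $K^dW_i$ units.

Any $N$ affine functions $g_j$ on $\mathbb R^D$ realize at most $\sum_{i\le D}\binom Ni\le(N+1)^D$ patterns $(\mathbb 1\{g_j>0\})_j$. Once the patterns of the earlier layers are fixed, the pre-activations of the next layer are affine in $h$. Refining layer by layer gives at most $\Pi$ cells, on each of which every $G_w$ is affine.

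The affine functions on $\mathbb R^D$ form a space of dimension $D+1<|S|$. The $G_w$ are therefore linearly dependent on each cell. ∎

**Lemma A.2.** *Let $\max_w|c_w|=1$ and $H(x)=\sum_wc_w\log(1+\langle\omega(w),x\rangle)$. Some Taylor coefficient of $H$ at $0$, of total degree at most $R$, has absolute value at least $\gamma=R^{-1}(6K^4)^{-R}$.*

*Proof.* Choose $w^*$ with $|c_{w^*}|=1$ and write $\omega^*=\omega(w^*)$. Define
$$\Lambda(\omega)=\frac{\omega_d}{\omega_d^*}\;\prod_{i<d}\;\prod_{b\in S_i\setminus\{w_i^*\}}\frac{\omega_i-b\,\omega_d}{\omega_i^*-b\,\omega_d^*}\;\prod_{b\in S_d\setminus\{w_d^*\}}\frac{1-(K^2+b)\,\omega_d}{1-(K^2+b)\,\omega_d^*}.$$
This polynomial equals $1$ at $\omega^*$ and vanishes at every other $\omega(w)$. It has no constant term and is a product of at most $R$ affine factors.

Each denominator is a non-zero integer multiple of $\omega_d^*\ge1/(2K^2)$. The coefficients of each numerator have $\ell_1$-norm at most $3K^2$. Hence the coefficients of $\Lambda$ have $\ell_1$-norm at most $(6K^4)^R$.

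Put $\mu_\alpha=\sum_wc_w\,\omega(w)^\alpha$. Since $|\sum_wc_w\Lambda(\omega(w))|=1$, some multi-index with $1\le|\alpha|\le R$ has $|\mu_\alpha|\ge(6K^4)^{-R}$. The coefficient of $x^\alpha$ in $H$ is $\pm|\alpha|^{-1}\binom{|\alpha|}{\alpha}\mu_\alpha$. ∎

The next lemma is a discrete Remez-type inequality, proved like the Schwartz–Zippel lemma.

**Lemma A.3.** *Let $Z\subset[0,1]$ be a finite set whose points are at least $\sigma$ apart, where $\sigma\le1$. Let $P$ be a polynomial in $d$ variables, of degree at most $r$ in each, with a coefficient of absolute value at least $A$. Put $\Xi=(r+1)(2/\sigma)^r$. Then $|P|\ge A\,\Xi^{-d}$ on all but a fraction $dr/|Z|$ of $Z^d$.*

*Proof.* Let $d=1$. A Lagrange basis polynomial on $r+1$ points of $Z$ has coefficients of $\ell_1$-norm at most $(2/\sigma)^r$. If $|P|<A/\Xi$ at $r+1$ points, interpolation would make every coefficient smaller than $A$. So there are at most $r$ such points.

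For $d>1$, view $P$ as a polynomial in the last variable. One of its coefficient polynomials contains the large coefficient. By induction, that polynomial has absolute value at least $A\,\Xi^{-(d-1)}$ outside a fraction $(d-1)r/|Z|$ of $Z^{d-1}$. At each remaining point, apply the univariate case. ∎

**Proof of Theorem 1.**

*Step 1: Parameters.* Let $m$ be the least integer with $2^m>2dR\,\Pi$. Lemma A.1 gives $Rm=O(\Phi)$. Put
$$Z=\{j/(d2^m):0\le j<2^m\},\qquad\Xi=(2R+1)(2d\,2^m)^{2R}.$$
Since $\log K\le m$, we have $\log(2K^d\Xi^d/\gamma)=O(Rm)$. We can therefore choose $m'=O(m)$ such that $\rho=2^{-m'}$ satisfies
$$K^d\rho^R\le\tfrac12\gamma\,\Xi^{-d}.\tag{4}$$

*Step 2: One linear relation on many prefixes.* Fix a prompt $u$ that is empty or ends in $\#$, so that the posterior after $u$ is $0$. For each $z\in Z^d$, a suitable string of $m$ write symbols moves the posterior to $z$. Appending $\mathtt w_0^{m'}$ moves it to $\rho z$. Let $h_z$ be the hidden state after $u$ and these $m+m'$ symbols.

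Some cell of Lemma A.1 contains $h_z$ for a fraction at least $1/\Pi>2dR/|Z|$ of the points $z$. Let $c$ be the relation of that cell, and define $H$ as in Lemma A.2.

*Step 3: The true log-odds violate the relation.* Let $P(z)$ be the Taylor polynomial of $H(\rho z)$ of degree $2R$. By Lemma A.2, it has a coefficient of absolute value at least $\gamma\rho^R$. By Lemma A.3, some $z$ with $h_z$ in the chosen cell satisfies $|P(z)|\ge\gamma\rho^R\Xi^{-d}$.

We have $0\le\langle\omega(w),\rho z\rangle\le\rho$ for every $w$, so $|H(\rho z)-P(z)|\le K^d\rho^{2R+1}$. By (4),
$$|H(\rho z)|\ge\tfrac12\gamma\rho^R\Xi^{-d}=2^{-O(Rm)}.$$
On the other hand, $\sum_wc_wG_w(h_z)=0$. By (3), the network's log-odds after some query are therefore wrong by at least $K^{-d}|H(\rho z)|=2^{-O(\Phi)}$.

The true conditional probabilities are at least $\kappa$. If the network's probabilities are all within $\eta\le\kappa/2$ of them, its log-odds are within $4\eta/\kappa$. Put $\tau=m+m'+J=O(\Phi)$. We have shown that each such prompt $u$ has a continuation $y$ of length $\tau$ with
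$$\max_{a\in\overline\Sigma}|p_k(a\mid uy)-q(a\mid uy)|\ge2^{-O(\Phi)}.\tag{5}$$

*Step 4: Total variation.* Let $\epsilon=\mathrm{tvd}(p_k,q)$. Since $p_k$ is tight, $q$ gives probability at most $2\epsilon$ to infinite sequences. The two models therefore give any event probabilities that differ by at most $2\epsilon$.

Take $u$ empty. The prefix $y$ has probability at least $\kappa^\tau$ under $p_k$, so the left side of (5) is at most $4\epsilon\kappa^{-\tau}$. Hence $\epsilon\ge2^{-O(\Phi)}$.

*Step 5: Excess loss.* Let $t\ge\tau+1$. Given any prefix of length $t-\tau-1$, the model $p_k$ continues with $\#$ and the corresponding $y$ with probability at least $\kappa^{\tau+1}$. Conditioning on $|Y|\ge t$ only increases the probability of this event. Pinsker's inequality and (5) give $\mathrm{KL}_t(p_k,q)\ge\kappa^{\tau+1}2^{-O(\Phi)}=2^{-O(\Phi)}$. ∎

## B Building Blocks

A **threshold gate** tests whether an integer affine form $z$ in some bits is non-negative. It equals $\mathrm{ReLU}(z+1)-\mathrm{ReLU}(z)$. After rescaling, two ReLUs likewise implement a comparison on any set of real inputs that has a gap at the threshold. For a bit $\beta$ and $X\in[0,1]$, we have $\beta X=\mathrm{ReLU}(X+\beta-1)$. One unit carries a non-negative value through a layer.

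The **size** of a threshold circuit is its number of inputs and gates. We use the following standard theorem (see Hesse et al., 2002): *iterated addition, iterated multiplication and division with remainder of binary integers have threshold circuits of constant depth and polynomial size.*

All our networks have bounded hidden states, and hence bounded logits. Their stopping probabilities are bounded below, so they are tight.

**Lemma B.1.** *Suppose that $\xi(y)\in[0,1]^r$ for all $y$, and that $\xi(ya)$ is a rational affine function of $\xi(y)$ for each $a\in\Sigma$, with rational initial value. An Elman RNN of size $|\Sigma|\binom{K+r}{r}$ makes every monomial in $\xi(y)$ of degree at most $K$ a linear function of its state.*

*Proof.* The vector $\mu(y)$ of these monomials has entries in $[0,1]$ and satisfies $\mu(ya)=\mathbf P_a\mu(y)$ for suitable matrices $\mathbf P_a$. Use one block $h^a$ per symbol, updated by
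$$h^a_t=\mathrm{ReLU}\Big(\mathbf P_a\sum_{a'}h^{a'}_{t-1}+(\mathbb 1\{y_t=a\}-1)\mathbf 1\Big).$$
Initialize one block to the value of $\mu$ at the empty string and the others to zero. By induction, the blocks sum to $\mu(y_{\le t})$. ∎

Applied to the coordinates of $f(y)$ alone, this is the recurrence of Svete et al. (2024), of size $k|\Sigma|$.

**Lemma B.2.** *For every $\delta>0$ there are threshold circuits of constant depth and size $O(B^{1+\delta})$ with the following property. On a positive $B$-bit integer $X$, a fixed real affine combination of the output bits is within $2^{-B}$ of $\log X$.*

*Proof.* Put $g=\lceil B^{\delta'}\rceil$ for a small $\delta'>0$. Depths and constant factors may depend on $\delta'$, but the exponents in $g^{O(1)}$ are absolute. Note that $\log B=O(g)$. Signed integers are stored in two's complement, so they are linear forms in their bits.

*Step 1: Linear forms.* Let $z$ be an integer affine form in $B^{O(1)}$ bits, and let $N$ be any modulus. Reduce the coefficients modulo $N$. Now $\lfloor z/N\rfloor\le B^{O(1)}$, so this quotient has a constant number of digits in base $g$. Each digit is a sum of $g-1$ threshold gates that read the inputs and the gates for the higher digits.

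Thus $z\bmod N$ is an integer affine form in the inputs and $O(g)$ gates of constant depth. Taking $N=2^{j+1}$ and adding one gate gives the $j$-th binary digit of $z$. Applying this twice gives any binary digit of $z\bmod N$ with $O(g)$ gates.

*Step 2: Small polynomials.* Consider an integer polynomial with $O(g)$ variables, $O(g)$ terms and degree $O(g)$. Suppose that its arguments and its value have at most $m\le B^{O(1)}$ bits.

Take the first $m+2$ primes, each of which has $O(\log B)$ bits. Compute the residues of the arguments by Step 1. For each prime, evaluate the polynomial modulo that prime by the standard theorem, with $g^{O(1)}$ gates.

By the Chinese remainder theorem, the value plus $2^m$ is an affine form in the resulting bits, reduced modulo the product of the primes. Step 1 gives its digits. The depth is constant and the size is $mg^{O(1)}$.

*Step 3: Long series at a short argument.* Let $\eta=\mu/2^e$ with $\mu$ an integer and $|\eta|\le1$. Let $J\le B^{O(1)}$ be a power of $g$. For an integer interval $I=(a,a+r]\subseteq(0,J]$, put
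$$A_I=2^{er}\Big(\prod_{j\in I}j\Big)\sum_{j\in I}\frac{\eta^{j-a}}j.$$
This is an integer of $O(r(e+\log B))$ bits, and it equals $\mu$ when $r=1$. Splitting $I$ into $g$ equal intervals $I_0,\dots,I_{g-1}$ gives
$$A_I=\sum_{i<g}C_{I,i}\,(\mu^{r/g})^iA_{I_i},\qquad\mu^r=(\mu^{r/g})^g,$$
with integer constants $C_{I,i}$. Both expressions are covered by Step 2.

There are $\log_gJ=O(1)$ levels, each of size $J(e+\log B)g^{O(1)}$. At the top, $\sum_{j\le J}\eta^j/j$ is a fixed multiple of $A_{(0,J]}$, and hence a linear combination of its bits.

*Step 4: Argument reduction.* Comparing $X$ with the numbers $2^j$ and $\frac32 2^j$ selects a factor $r_*$, of the form $2^{-i}$ or $3\cdot2^{-i}$, such that $x_0=r_*X$ satisfies $|x_0-1|\le\frac14$. The bits of $r_*$ and the value $\log r_*$ are affine in these $O(B)$ comparisons.

Suppose that $|x_i-1|\le2^{-2g^i}$. Let $r_i$ be $\sum_{j=0}^g(1-x_i)^j$ truncated to $e_i=2g^{i+1}+2$ fractional bits, and put $x_{i+1}=x_ir_i$. Then
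$$|x_{i+1}-1|\le|1-x_i|^{g+1}+\tfrac54 2^{-e_i}\le2^{-2g^{i+1}},\qquad|1-r_i|\le2^{-g^i}.$$
Stop when $g^i\ge B$. This takes a constant number of rounds. Every $x_i$ has $O(Bg)$ bits, so each round has size $Bg^{O(1)}$ by Step 2.

Now $\log X=-\log r_*-\sum_i\log r_i+O(2^{-2B})$. Evaluate each $-\log r_i$ by Step 3, with $\eta=1-r_i$ and $J$ the least power of $g$ that is at least $2B/g^i$. The error is at most $2^{-2B}$ and the size is $Bg^{O(1)}$. Choosing $\delta'$ small enough proves the lemma for large $B$. Bounded $B$ is handled by a table. ∎

**Lemma B.3.** *Let $1\le K\le m$ and $0<\eta\le\frac12$. There is an MLP of constant depth and width $m^{O(1)}$ with the following property. Its inputs are the bits of a positive fraction $\tilde X$ with $m$-bit numerator and denominator, and the real numbers $X,X^2,\dots,X^K$. If $0<X\le1$ and $|X-\tilde X|\le\eta\tilde X$, its output is within $\eta^K+2^{-m}$ of $\log X$.*

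*Proof.* Taylor expansion gives, with error at most $\eta^K$,
$$\log X\approx\log\tilde X+\sum_{j=1}^K\frac{(-1)^{j-1}}j\Big(\frac X{\tilde X}-1\Big)^j=\log\tilde X+\sum_{i=0}^Kc_i\tilde X^{-i}X^i,$$
where the $c_i$ are fixed rationals of $O(K)$ bits.

Compute $\log\tilde X$ to accuracy $2^{-m-1}$ by Lemma B.2. For $i\ge1$, compute $|c_i|\tilde X^{-i}$ to $3m$ fractional bits by the standard theorem. One further layer multiplies each of these bits by $X^i$. The output layer adds the products with the appropriate signs and powers of two. ∎

## C Proof of the Matching Upper Bound

**The recurrence.** Apply Lemma B.1 to the posterior $x$, using at most $D/2$ units. This provides its monomials up to a degree $K=\Theta(D^{1/d})$. Each $X_a=p_k(a\mid y)$ equals $\kappa$, $\kappa(1+x_d)$ or $\kappa(2-x_d)$. The powers $X_a,\dots,X_a^K$ are therefore linear in the hidden state.

Use $D'=\lfloor D/2\rfloor$ further units, initially zero. Encode the symbols by the digits $2,4,\dots,2|\Sigma|$ in base $N=2|\Sigma|+2$, and update
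$$h_1\leftarrow\frac{h_{D'}+\mathrm{digit}(y_t)}N,\qquad h_{i+1}\leftarrow h_i.$$
The base-$N$ expansion of $h_i$ lists $y_{t-i+1},y_{t-i+1-D'},\dots$, followed by zeros. Since the digits are even, values with different first $b$ digits are at least $N^{-b}$ apart.

**Reading the history.** Put $b=\lfloor\frac14\log_NW\rfloor$. One layer with $O(N^b)$ units per register makes exact comparisons that identify the register's first $b$ digits, and carries the register along. The one-hot codes of these digits are affine functions of this layer. So is the rescaled remainder.

After $\lfloor\ell/2\rfloor$ such layers, the MLP knows the last
$$B=D'b\lfloor\ell/2\rfloor=\Theta(D\ell\log W)$$
symbols, or the entire prefix if it is shorter.

**Computing the logits.** Let $\tilde x$ result from applying the updates (1) for these symbols, starting at $0$. Each update contracts the $\ell_1$-distance by a factor of at least $4/3$. Hence $\|x-\tilde x\|_1\le(3/4)^B$.

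In the coordinates $(1,x_1,\dots,x_d)$, the updates are triangular matrices. An entry of their product is therefore a sum of $B^{O(1)}$ products of matrix entries. By the standard theorem, $\tilde x$ can be computed exactly in constant depth and size $B^{O(1)}$.

This gives fractions $\tilde X_a$ of $O(B)$ bits with $|X_a-\tilde X_a|\le(3/4)^B\tilde X_a$. Lemma B.3, with $m=\Theta(KB)$, returns each $\log X_a$ with error $\theta=2^{-\Omega(KB)}$, after every prefix.

The depth is $\lfloor\ell/2\rfloor+O(1)$ and the width is $O(DW^{1/4})+(KB)^{O(1)}$. These are at most $\ell$ and $W$ if $C$ is large enough.

**The error.** Logit error $\theta$ gives next-symbol KL divergence and total variation distance $O(\theta)$. Couple the two models until their first disagreement. The expected number of steps under $p_k$ is at most $1/\kappa$, so $\mathrm{tvd}(p_k,q)=O(\theta)$. Finally, $KB=\Theta(D^{k/(k-1)}\ell\log W)$. ∎

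## D Proofs for Arbitrary Regular Language Models

Let $N$ be a common denominator of the automaton's weights.

**Lemma D.1.** *There is an integer $n=\Theta(L)$ for which the following condition implies $\mathrm{tvd}(p,q)\le\epsilon$. For every prefix $y$ of positive probability with $|y|\le n$, there are $\sigma\in\mathbb R$ and $\theta_a\in[0,2^{-n}]$ such that the logit of each $a$ is within $2^{-n}$ of $\sigma+\log(p(a\mid y)+\theta_a)$.*

*Proof.* On these prefixes, the next-symbol distributions are $O(2^{-n})$ apart in total variation. Since the automaton is trim, its probability of stopping within $k$ steps is bounded below, from every state. Hence $\Pr_p(|Y|>n)=O(2^{-cn})$ for some $c>0$. Coupling the two models gives $\mathrm{tvd}(p,q)=O(n2^{-n}+2^{-cn})$. ∎

### D.1 Proof of Theorem 4(a)

Use the recurrence of size $k|\Sigma|$ that computes $f(y)$. A positive prefix probability is at least $N^{-(n+2)}$ when $|y|\le n$. By Lemma D.1, it suffices to approximate, for each $a$, the logarithm of
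$$z_0=\tfrac12\big(f(y)v_a+2^{-n}N^{-(n+2)}\big)\in[2^{-B},1],\qquad B=O(n).$$
Only $2^{O(n)}$ prefixes matter. All comparisons below can therefore be made exact on them. For $\ell=1$, piecewise linear interpolation on these inputs proves the claim.

For $\ell\ge2$, put $s=\lfloor\ell/2\rfloor$, $b=\lceil(n+\log_2B)/s\rceil$ and $\nu_i=B2^{-bi}$. We maintain $z_i$ and $A_i$, starting from $A_0=0$, such that
$$-\log_2z_i\in[0,\nu_i],\qquad-\log_2z_0=A_i-\log_2z_i.$$

One layer of comparisons on $z_i$ finds $j\in\{0,\dots,2^b-1\}$ with $-\log_2z_i\in[j\nu_{i+1},(j+1)\nu_{i+1}]$. A second layer multiplies $z_i$ by the indicator of each possible $j$. Then
$$z_{i+1}=2^{j\nu_{i+1}}z_i,\qquad A_{i+1}=A_i+j\nu_{i+1}$$
are linear in the second layer and satisfy the invariant.

After $s$ rounds, $-A_s\log2$ is within $\nu_s\le2^{-n}$ of $\log z_0$. The width is $O(2^b)=O(2^{O(L/\ell)})$. ∎

### D.2 Proof of Theorem 4(b)

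Multiply $\lambda$ and every $\mathbf T^a$ by $N/2^{\lceil\log_2N\rceil}$, and keep the original vectors $v_a$. The forward vector now has dyadic entries in $[0,1]$, and $X_a=f(y)v_a$ is still proportional to $p(a\mid y)$. Put $K=\lceil n^{1/(k+1)}\rceil$ and $B=\lceil2n/K\rceil$. Lemma B.1 provides $X_a,\dots,X_a^K$ with $O(K^k)$ units.

**A floating-point forward vector.** We also store an approximation of $f$ in binary. Each coordinate has a mantissa of $B'=B+O(\log n)$ bits and an exponent of $O(\log n)$ bits.

Consider the operation that takes such a vector and $\Delta$ symbols, multiplies the vector by their transition matrices, and rounds. The matrix product has $O(\Delta)$-bit entries. A balanced tree computes it in size $\Delta^{O(1)}$ and depth $O(\log^2\Delta)$. The remaining multiplications, shifts and additions have Boolean circuits of size $B'(\Delta\log n)^{O(1)}$ and depth $O(\log n+\log\Delta)$. For $\Delta=\lceil C\log n\rceil$ with $C$ large, the whole operation has depth at most $\Delta$.

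Arrange this circuit in exactly $\Delta$ layers, and let the recurrence advance every layer by one step per symbol. Also store the last $\Delta$ symbols. At time $t$, the last layer holds an approximation of $f(y_{\le t-\Delta})$. Feeding it and the stored symbols into the first layer produces an approximation of $f(y_{\le t})$ at time $t+\Delta$. To initialize the pipeline, pad the history with blanks whose matrix is the identity.

All quantities are non-negative, so zeros are preserved and the relative error up to time $n$ is $O(n2^{-B'})$. The total hidden size is
$$O(K^k)+B(\log n)^{O(1)}=L^{k/(k+1)}(\log L)^{O(1)}.$$

**The output function.** The MLP looks up the matrix product for the last $\Delta$ symbols in a table of size $n^{O(1)}$. In constant depth, it then computes fractions $\tilde X_a$ of $n^{O(1)}$ bits with $|X_a-\tilde X_a|\le2^{-B}\tilde X_a$.

If $\tilde X_a>0$, Lemma B.3 returns $\log X_a$ within $2^{-n}$, because $BK\ge2n$. If $\tilde X_a=0$, the MLP sets the Taylor coefficients to zero and outputs $-C'n$. The sum $\sum_aX_a$ is at least $2^{-O(n)}$ on the relevant prefixes. For large $C'$, Lemma D.1 therefore applies. ∎

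### D.3 Proof of Theorem 4(c)

With the original weights, put
$$F_t=N^{t+1}f(y_{\le t}),\qquad Z_a=2^nNF_tv_a+1.$$
For $t\le n$, these have non-negative integer entries of at most $B=O(n)$ bits, where we take $B\ge n$. On a prefix of positive probability, $Z_a$ is proportional to $p(a\mid y_{\le t})+\theta$ for some $\theta\le2^{-n}$. By Lemma D.1, it suffices to output $\log Z_a$ within $2^{-n}$.

**One continuation.** Fix a string $u$. The vector obtained from $F_t$ after reading $u$, and the corresponding numbers $Z_a$, are integer affine forms in the bits of $F_t$. Step 1 of Lemma B.2 computes their lowest $B$ bits. Lemma B.2 then computes bits from which $\log Z_a$ is recovered by an affine map.

The resulting layered circuit has size $O(B^{1+\delta})$. Its depth $\Delta$ is a constant independent of $u$, since only the coefficients of the affine forms depend on $u$.

**All continuations.** Introduce a blank symbol that leaves $F_t$ unchanged. Take one copy of the circuit for each of the $(|\Sigma|+1)^{\Delta+1}$ strings $u$ of length $\Delta+1$. At time $t$, the hidden state contains:

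1. the one-hot codes of the last $\Delta$ symbols;
2. layer $i$ of every copy, evaluated on $F_{t-i}$, for $1\le i\le\Delta$;
3. for each $u$ and each output bit of copy $u$ on $F_{t-\Delta-1}$, the conjunction of that bit with the condition $y_{t-\Delta}\cdots y_t=u$.

Exactly one $u$ satisfies the condition in item 3. Summing over $u$ therefore gives the bits of $F_t$, and the bits that represent the current logits, as linear functions of the state.

Every listed bit at time $t+1$ is a threshold function of the listed bits at time $t$ and of $y_{t+1}$. Two ReLU units implement it. Initialize the state to its value after an all-blank history.

The output is affine, and the logits are correct within $2^{-B}\le2^{-n}$ up to time $n$. The number of copies is constant, so the hidden size is $O(L^{1+\delta})$. ∎
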